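# Optimal Inspection Thresholds for a Deteriorating Sensor: Arbitrary Patterns, Bounded Increases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a two-state system monitored by a sensor that becomes less informative with age, in the Blackwell order. Van Oosterom, Maillart and Kharoufeh showed that, when maintenance is worthwhile, the system should be inspected once its out-of-control probability exceeds an age-dependent threshold. They also showed that this threshold is nonincreasing over the ages at which the sensor is replaced. We ask how far that monotonicity extends. We construct instances in which the thresholds follow any prescribed finite ordering, and instances in which they oscillate any prescribed number of times by a factor arbitrarily close to the golden ratio $\varphi$. Nevertheless, in every instance in which maintenance is worthwhile, the threshold never more than doubles as the sensor ages. The factor 2 cannot be reduced below $13/8$. If successive system states are nonnegatively correlated, the limiting threshold is at most $\varphi$ times any earlier one, and garbling a non-deteriorating sensor raises its threshold by a factor of at most $\varphi$. Both of these bounds are sharp.

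**Keywords:** Maintenance optimization; Sensor deterioration; Partially observable Markov decision process; Blackwell order; Comparative statics

## 1 Introduction

Condition-based maintenance is commonly implemented through an alarm level: the system is inspected when the evidence of a fault becomes strong enough. As a sensor degrades, its operator must decide whether to move this level, and in which direction. Two effects compete. Waiting for another reading becomes less useful, which favors a lower level. A restored system will also be monitored less well, which reduces the benefit of an inspection and favors a higher level. This paper quantifies how far the second effect can prevail.

### 1.1 Problem Description and Contributions

We use the partially observable Markov decision process (POMDP) of van Oosterom et al. [9]. Their Theorem 2 gives an optimal threshold $\pi^*(t)$ for each sensor age $t$ and shows that it is nonincreasing once the sensor is old enough to be replaced at an inspection. It leaves the earlier thresholds unconstrained. In their first numerical example, the threshold rises once, from 0.453 to 0.473.

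Assuming throughout that maintenance is worthwhile, we prove three results.

1. Every finite ordering of the early thresholds occurs (Theorem 1). Hence no general theorem can assert unimodality or bound the number of turning points.
2. The size of an increase is nevertheless limited: $\pi^*(t')\le 2\pi^*(t)$ whenever $t'\ge t$ (Theorem 2). The best constant lies in $[13/8,2]$; we do not determine it.
3. Suppose that remaining out of control is at least as likely as going out of control. Then the best constant for comparing the limiting threshold with earlier ones is exactly $\varphi=(1+\sqrt5)/2$ (Theorem 3). The same constant is exact for two Blackwell-ordered, non-deteriorating sensors (Theorem 4).

The upper bounds come from an auxiliary recursion in which present and future faults share the inspection cost. Its threshold is monotone in sensor quality.

### 1.2 Related Literature

Bayesian control of a two-state system goes back to Girshick and Rubin [5]; White [10] gives structural results under imperfect observation. The closest work is [9], which introduces the model used here. Genda and Jin [4] study threshold policies for a multi-state system with a deteriorating sensor. Grosfeld-Nir [6] finds a different form of non-monotonicity: with a fixed sensor, finite-horizon control limits need not be monotone in the remaining time.

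More informative observations in the sense of Blackwell [2] are known to lower the optimal cost; see White and Harrington [11] and Krishnamurthy [7]. In quickest detection the stopping cost is fixed, so comparisons of costs also order the stopping regions. Ekström and Vaicenavicius [3] obtain such comparisons for noise and signal strength, and Liang [8] does so for delay penalties. In maintenance, the cost following an inspection itself depends on the sensor, and this argument fails. We know of no earlier parameter-free bound on the resulting increase in the threshold.

Our proofs use the standard concavity argument behind these comparisons, together with the classical economic-order-quantity estimate. The auxiliary recursion resembles fair cost sharing in network design (Anshelevich et al. [1]), although we use no result from that literature.

Section 2 presents the model, Section 3 the structural results, and Section 4 the examples that give the lower bounds. Section 5 concludes.

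## 2 Model Formulation

The system is in control (state 1) or out of control (state 2), with transition matrix $[p_{ij}]$. Put

$$p=p_{12},\qquad \lambda=p_{22}-p_{12},\qquad \rho=\beta\lambda,$$

where $\beta\in[0,1)$ is the discount factor. A sensor of age $t$ has a finite observation matrix $Q(t)$. We write $Q\succeq Q'$ if $Q'=QX$ for a stochastic matrix $X$, and assume $Q(t)\succeq Q(t+1)$.

Operating out of control costs $c_d>0$ per period. An inspection costs $c_s>0$ and reveals the state; an out-of-control system is then restored at cost $c_r\ge0$. At an inspection, the sensor may be replaced at cost $c_i>0$. These actions are instantaneous. The system then makes a transition, the sensor ages by one period, and a reading is received.

We always assume

$$c_d>(1-\rho)(c_s+c_r). \tag{1}$$

Otherwise it is optimal never to perform maintenance [9, Theorem 1].

For a matrix $Q$ with rows $q_1,q_2$, let $\sigma(y)=(1-y)q_1+yq_2$ and

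$$T_Qf(y)=\sum_{k:\sigma_k(y)>0}\sigma_k(y)\,f\!\left(\frac{yq_{2k}}{\sigma_k(y)}\right),\qquad T_t=T_{Q(t)}.$$

Let $V^*(x,t)$ be the optimal discounted cost at out-of-control probability $x$ and age $t$. Set $c=c_d-(1-\rho)c_r>0$, $K=c_s/c$, and

$$V_t(x)=\frac1c\left(V^*(x,t)-xc_r-\frac{\beta pc_r}{1-\beta}\right).$$

Substitution in the optimality equations gives

$$\begin{gathered}V_t=\min\{W_t,K+b_t\},\qquad W_t(x)=x+\beta T_{t+1}V_{t+1}(p+\lambda x),\\ b_t=\min\{W_t(0),\,W_0(0)+c_i/c\}.\end{gathered}\tag{2}$$

Thus $V_t$ is the optimal cost of an instance with $c_d=1$, $c_r=0$ and $c_s=K$.

We use the following facts from [9, Lemmas 1–3, Theorem 2, and their proofs]. The function $V_t$ is continuous, concave and nondecreasing, and $V_t(0)=W_t(0)$. Both $V_t$ and $W_t$ are nondecreasing in $t$. It is optimal to inspect exactly when $x>\pi^*(t)$, where $\pi^*(t)<1$ and $W_t(\pi^*(t))=K+b_t$.

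Call $t$ a *retention age* if $b_t=W_t(0)$, so that keeping the sensor is optimal at an inspection. The retention ages form an initial segment. Beyond them, $b_t$ is constant and $\pi^*(t)$ is nonincreasing.

With $U_t=V_t-b_t$, $D_t=W_t-b_t$ and $G_t=b_t-\beta b_{t+1}$, we have

$$0\le U_t=\min\{K,D_t\},\qquad D_t(x)=x+\beta T_{t+1}U_{t+1}(p+\lambda x)-G_t, \tag{3}$$

and $D_t(\pi^*(t))=K$. At retention ages,

$$G_t=\beta T_{t+1}U_{t+1}(p). \tag{4}$$

If $Q(t)=Q$ for all $t$, every age is a retention age, and we denote the threshold by $\pi^*_Q$.

## 3 Structural Results

The proofs of the results in this section are in the Appendix, except for the lower bounds, which are in Section 4.

### 3.1 Absence of Ordinal Restrictions

**Theorem 1.** *Let $\beta=1/2$, $p_{12}=1/10$, $p_{22}=1$ and $(c_d,c_s,c_r,c_i)=(1,1/2,0,3)$. There is a $\pi^\circ\in(0,1)$ with the following property. For every $n$ there is an $\varepsilon>0$ such that every vector in $(\pi^\circ-\varepsilon,\pi^\circ+\varepsilon)^{n+1}$ equals $(\pi^*(0),\dots,\pi^*(n))$ for some deteriorating sensor with three possible readings.*

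All orderings, including those with ties, therefore arise for a single system with fixed costs. The amplitude $\varepsilon$ depends on $n$. Example 2 below gives oscillations whose relative size does not shrink with their number.

### 3.2 A Monotone Comparison Threshold

Suppose $p>0$ and $\lambda\ge0$. After one transition, the belief $x$ becomes $p+\lambda x$. The fraction of this probability attributable to $x$ is $\omega(x)=\lambda x/(p+\lambda x)$. Charging $x$ only this fraction of subsequent costs gives the operator

$$(\Lambda f)_t(x)=\min\{K,\;x+\beta\,\omega(x)\,T_{t+1}f_{t+1}(p+\lambda x)\}.$$

It is a monotone contraction on bounded sequences of functions. Let $A$ be its fixed point, and define

$$a(t)=\sup\{x\in[0,1]:A_t(x)<K\}.$$

We write $a_Q$ when the observation matrix is always $Q$.

**Lemma 1.** *Let $p>0$ and $\lambda\ge0$.*

*(i) The sequence $a(t)$ is nonincreasing. If $Q(t)\succeq Q$ for all $t$, then $a(t)\ge a_Q$.*

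*(ii) At every retention age, $a(t)\le\pi^*(t)$.*

**Lemma 2.** *Let $p>0$ and $\lambda\ge0$.*

*(i) Suppose a continuous, concave, nondecreasing function $U$ satisfies (3) with $U,Q,G$ independent of $t$, and first reaches $K$ at $\bar\pi\le1$. Then $\bar\pi\le\varphi\,a_Q$.*

*(ii) For every deteriorating sensor and every age, $\pi^*(t)\le2a(t)$.*

### 3.3 Bounds on Threshold Increases

**Theorem 2.** *If (1) holds, then $\pi^*(t')\le2\pi^*(t)$ for all $t'\ge t$. The statement is false with any constant below $13/8$, even when $p_{22}=1$.*

A smaller constant applies to the long-run threshold, whether or not the sensor is ever replaced.

**Theorem 3.** *If (1) holds and $p_{22}\ge p_{12}$, then $\pi^*(\infty)=\lim_{t\to\infty}\pi^*(t)$ exists, and*

$$\pi^*(\infty)\le\varphi\,\pi^*(t)\qquad\text{for all }t.$$

*The constant is best possible, even with $p_{22}=1$ and binary readings.*

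Since $13/8>\varphi$, temporary increases can be strictly larger than permanent ones.

### 3.4 Special Case without Sensor Deterioration

**Theorem 4.** *If (1) holds, $p_{22}\ge p_{12}$ and $Q\succeq Q'$, then $\pi^*_{Q'}\le\varphi\,\pi^*_Q$. The constant is best possible, even with $p_{22}=1$ and binary readings.*

Under these assumptions, upgrading a sensor never lowers the optimal threshold below $1/\varphi\approx61.8\%$ of its previous value.

## 4 Extremal Examples

### 4.1 A Family of Sensors

For $\alpha,\theta\in[0,1]$, let

$$Z(\alpha,\theta)=\begin{pmatrix}1-\alpha&\alpha&0\\0&\theta&1-\theta\end{pmatrix}.$$

The outer readings reveal the state, and the middle reading is inconclusive. Randomly replacing conclusive readings by the middle one shows that $Z(\alpha,\theta)\succeq Z(\alpha',\theta')$ if $\alpha\le\alpha'$ and $\theta\le\theta'$. The sensor $Z(1,1)$ is uninformative, and $Z(1,\theta)$ is binary.

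If $U(x)=\min\{mx,K\}$ with $m\ge K$, direct calculation gives

$$T_{Z(\alpha,\theta)}U(y)=\min\{\mu y,\;K(\alpha+(1-\alpha)y)\},\qquad \mu=\theta m+(1-\theta)K. \tag{5}$$

In all examples, $p_{22}=1$, $c_d=1$, $c_r=0$, $c_s=K<1$ and $c_i>1/(1-\beta)$. Then (1) holds and every age is a retention age. A stationary solution of (3)–(4) is optimal, since adding $G/(1-\beta)$ to it solves (2).

If all readings after age $t$ are uninformative, then $p+\lambda x\ge x$ and (3) give

$$\pi^*(t)=(1-\beta)K+G_t. \tag{6}$$

Limits below are taken as $p\to0$ and $\beta\to1$.

### 4.2 Examples

**Example 1 (sharpness of $\varphi$).** Let $K=p$. For the uninformative sensor, $U(x)=\min\{x,K\}$ solves (3)–(4), so its threshold is $K$.

Fix $\mu\in(0,1/\varphi)$ and put $m=1+\rho\mu$. Since $\mu^2+\mu<1$, sufficiently near the limit we have $\mu>K$ and

$$\mu(p+\lambda K/m)\le K.$$

Consequently, whenever $T_{t+1}U_{t+1}(y)=\min\{\mu y,K\}$, we obtain $U_t(x)=\min\{mx,K\}$.

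For Theorem 3, take $Q(0)=Q(1)=Z(1,(\mu-K)/(1-K))$, with uninformative readings afterward. By (5), $\pi^*(0)=K/m$, whereas $\pi^*(t)=K$ for $t\ge1$.

For Theorem 4, take $Q=Z(1,(\mu-K)/(m-K))$ and $Q'=Z(1,1)$. By (5), $\min\{mx,K\}$ is a stationary solution for $Q$. Hence $\pi_Q^*=K/m$ and $\pi_{Q'}^*=K$.

Both ratios tend to $1+\mu$, which can be arbitrarily close to $\varphi$.

**Example 2 (repeated oscillation).** Let $K=p$ and fix $n$. Take $Q(t)=Z(1,1/\varphi)$ for $t\le n$, with uninformative readings afterward. By backward induction, $U_t(pz)/p$ converges locally uniformly to $v_t(z)$, where $v_n(z)=\min\{z,1\}$ and

$$v_t(z)=\min\{1,\;z+v_{t+1}((1+z)/\varphi)-v_{t+1}(1/\varphi)\}.$$

This recursion interchanges $\min\{z,1\}$ and $\min\{\varphi z,1\}$. The rescaled functions $D_t$ also converge and have slope at least one, so their thresholds converge. For $t\le n$,

$$\frac{\pi^*(t)}p\longrightarrow\begin{cases}1,&n-t\text{ even},\\1/\varphi,&n-t\text{ odd}.\end{cases}$$

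A single drop in sensor quality can thus cause arbitrarily many large oscillations before it occurs.

**Example 3 (an increase exceeding $\varphi$).** Let $K=5p/4$ and $\alpha=0.886$. Take $Q(0)=Q(1)=Z(\alpha,5/8)$ and $Q(2)=Z(\alpha,1)$, with uninformative readings afterward.

By (6) and Proposition 2 of the Appendix, $\pi^*(2)\le(1-\beta)K+9p/8$. Since $1/\alpha>9/8$, near the limit an inconclusive reading from $Q(2)$ takes every prior $y\ge p$ above $\pi^*(2)$. Therefore $T_2U_2(y)=K(\alpha+(1-\alpha)y)$ for $y\ge p$, and

$$U_1(x)=\min\{(1+\rho(1-\alpha)K)x,\;K\}.$$

In particular, $\pi^*(1)/K\to1$.

Apply (5) to $T_1U_1$, where $\mu\to5/8$. At $x=K/(1+\rho\mu)$,

$$\frac{\mu(p+\lambda x)}p\longrightarrow\frac{115}{104}<\frac{5\alpha}{4}.$$

The first term in (5) is therefore active on $[p,p+\lambda x]$, and $\pi^*(0)=K/(1+\rho\mu)$. It follows that $\pi^*(1)/\pi^*(0)\to13/8$.

**Remark 1.** Decreases admit no corresponding bound. Fix $K=1/2$, and let the sensor be perfect through age 1 and uninformative afterward. Then $\pi^*(0)=K/(1+\rho K)\to1/3$, while (6) and Proposition 2 give $\pi^*(1)\to0$.

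## 5 Conclusions

The monotonicity established in [9] has no ordinal extension to retention ages, but it holds at all ages up to a factor of two. When $p_{22}\ge p_{12}$, the golden ratio is the exact limit on permanent increases and on increases between non-deteriorating sensors.

Two questions remain. The first is the exact constant in Theorem 2, which lies between $13/8$ and 2. The second is whether the golden-ratio bounds also hold when $p_{22}<p_{12}$.

## Appendix

Functions on $[0,1]$ are extended to $[0,\infty)$ by their value at 1. Unless stated otherwise, $p>0$ and $\lambda\ge0$.

**Proposition 1.** *Let $f$ be continuous, concave and nondecreasing.*

*(i) The function $T_Qf$ has the same properties, and $T_Qf\le f$, with equality at 0 and 1. If $Q\succeq Q'$, then $T_Qf\le T_{Q'}f$.*

*(ii) For $C\ge1$, we have $T_Q[f(C\,\cdot)](y)\le(T_Qf)(Cy)$.*

**Proof.** Part (i) is standard. The function $(v,w)\mapsto vf(w/v)$ is concave and positively homogeneous, hence superadditive. Thus $\sum_kv_kf(w_k/v_k)$ cannot decrease when the row vectors $v,w$ are multiplied by the same stochastic matrix. Taking $v=\sigma(y)$ and $w=yq_2$ gives concavity and the comparisons. Since $T_Qf$ is concave and maximal at 1, it is nondecreasing.

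Part (ii) is immediate if $Cy\ge1$. Otherwise, put $\vartheta=(Cy-y)/(1-y)$. The stochastic matrix $(1-\vartheta)I+\vartheta\mathbf1q_2$ maps $\sigma(y)$ to $\sigma(Cy)$ and fixes $q_2$. Apply the preceding inequality with $v=\sigma(y)$ and $w=Cyq_2$. ∎

We twice use the following implication for $\gamma\ge0$, obtained by taking $n=\lceil\gamma/p\rceil$:

$$n\gamma-\tfrac12pn(n-1)\le u\ \text{ for all integers }n\ge0\quad\Longrightarrow\quad\gamma(\gamma+p)\le2pu. \tag{7}$$

**Proposition 2.** *For $n\ge1$, we have $0\le G_t\le K/n+p(n-1)/2$. Consequently, $G_t(G_t+p)\le2pK$. Moreover, $G_{t-1}\le G_t+p$ for $t\ge1$.*

**Proof.** Nonnegativity follows from (4) at retention ages and from $G_t=(1-\beta)b_t$ otherwise. Since $b_t$ is nondecreasing, $G_t\le(1-\beta)V_t(0)$. The out-of-control probability $j$ periods after an inspection is at most $jp$. Inspecting every $n$ periods therefore gives

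$$G_t\le\frac{\sum_{j<n}\beta^jjp+\beta^nK}{\sum_{j<n}\beta^j}\le\frac{p(n-1)}2+\frac Kn.$$

Now apply (7).

If $t$ is not a retention age, then $G_t=(1-\beta)b_t\ge G_{t-1}$. Otherwise, put $F=T_{t+1}U_{t+1}$. Concavity and nonnegativity give $F(p+\lambda p)\le2F(p)$. By (4),

$$G_{t-1}=\beta T_tU_t(p)\le D_t(p)\le p+2\beta F(p)-G_t=p+G_t.\qquad∎$$

**Proof of Lemma 1.** (i) A nonnegative, concave, nondecreasing function $F$ is, on $(0,1]$, a minimum of lines $u+my$ with $u,m\ge0$. Hence $\omega(x)F(p+\lambda x)$ is a minimum of functions $u\omega(x)+\lambda mx$, each concave and nondecreasing. All iterates of $\Lambda$ starting from zero therefore have these properties. Proposition 1(i) and induction show that $A_t\le A_{t+1}$. They also show that $A_t$ is at most the fixed point for $Q$ if $Q(t)\succeq Q$ for all $t$. This proves (i).

(ii) Put $Y_t=V_t-V_t(0)\le K$, $F=T_{t+1}Y_{t+1}$ and $y=p+\lambda x$. Concavity gives $F(p)\ge(p/y)F(y)$, so

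$$Y_t(x)\le W_t(x)-W_t(0)\le x+\beta\omega(x)F(y).$$

Thus $Y\le\Lambda Y$, and hence $Y\le A$. At a retention age, $Y_t=U_t$. Therefore $A_t(x)<K$ implies $x<\pi^*(t)$. ∎

The function $f_t(x)=x/(1-\rho)$ satisfies $\Lambda f\le f$, so $Y\le A\le f$. The last display then also gives

$$W_t(x)-W_t(0)\le x/(1-\rho). \tag{8}$$

**Proof of Theorem 1.** Here $K=1/2$, and every age is a retention age. Equations (3)–(4) determine $U_t$ and $\pi^*(t)$ from $(Q(t+1),U_{t+1})$. This dependence is continuous in the uniform norm, since $D_t$ has slope at least one.

Let $U^\circ$ and $\pi^\circ$ belong to the permanently uninformative sensor. By (8), $1/4\le\pi^\circ\le1/2$ and $U^\circ(p)\le1/5$. Put $y^\circ=p+\lambda\pi^\circ>\pi^\circ$. Consider one backward step from $U^\circ$ using a different sensor.

With $Z(\alpha,1)$, $\alpha<1$, an inconclusive reading raises the belief. Hence

$$TU^\circ(y^\circ)=K-(1-\alpha)(1-p)(1-\pi^\circ)K,\qquad TU^\circ(p)\ge[1-(1-\alpha)(1-p)]U^\circ(p).$$

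Since $(1-\pi^\circ)K\ge1/4>U^\circ(p)$, we get $D(\pi^\circ)<K$. The threshold strictly increases.

With $Z(1,\theta)$ and $\theta<1$ close to 1, we have $TU^\circ(y^\circ)=K$. Also, $TU^\circ(p)<U^\circ(p)$: the two posteriors are 1 and a number below $p$, and $U^\circ$ is not affine between them. The threshold strictly decreases.

We now prove the following by induction on the length of the target vector. For every $\eta>0$, all targets sufficiently close to $\pi^\circ$ can be realized with $Q(1)=Z(\alpha,\theta)$ and with $(\alpha,\theta,U_0)$ within $\eta$ of $(1,1,U^\circ)$. The uninformative sensor handles the empty vector.

For the induction step, fix a small $\delta>0$. By continuity, there are $\eta',\varepsilon'>0$ with the following property. Whenever $(\alpha,\theta,U)$ is within $\eta'$ of $(1,1,U^\circ)$, a backward step from $U$ gives a threshold above $\pi^\circ+\varepsilon'$ with $Z(\alpha-\delta,\theta)$, and below $\pi^\circ-\varepsilon'$ with $Z(\alpha,\theta-\delta)$.

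Realize all targets but the first with tolerance $\eta'$. Some sensor on the segment between these two then realizes the first target, and it dominates $Z(\alpha,\theta)$. Shift the existing matrices $Q(1),Q(2),\dots$ forward by one age, and use the new sensor at ages 0 and 1. Taking $\delta$ and $\eta'$ small enough achieves tolerance $\eta$. ∎

For Lemma 2, let $\mathcal L_t$ be the set of pairs $(u,m)$ with $m\ge0$ and $U_t(x)\le u+mx$ on $[0,1]$. Every such pair has $u\ge0$.

**Proposition 3.** *(i) If $(u,m)\in\mathcal L_{t+1}$, then $(u+pm-G_t,m+1)\in\mathcal L_t$.*

*(ii) Let $C\ge1$ and $0<Cx<\pi^*(t)$. There is a pair $(u_0,m_0)\in\mathcal L_t$ with $U_t(Cx)=u_0+Cm_0x$ such that*

$$m_1=m_0-1,\qquad\gamma=G_t-pm_1,\qquad u_1=u_0+\gamma$$

*satisfy $m_1\ge0$ and $0\le u_1\le K$. Moreover, for every $\kappa\in(0,1]$, the function $S=(1-\kappa)K+\kappa U_{t+1}(C\,\cdot)$ satisfies*

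$$x+\beta\omega(x)T_{t+1}S(p+\lambda x)\le x+\frac{x}{x+p}[(1-\kappa)K+\kappa u_1]+\kappa Cm_1x. \tag{9}$$

**Proof.** Part (i) follows from (3), since $T_{t+1}$ fixes affine functions and $\beta,\lambda\le1$.

For (ii), take a supporting line $u+my$ of the extended function $F=T_{t+1}U_{t+1}$ at $p+\lambda Cx$. Then $u,m\ge0$ and $u+pm\le K$. Put $u_0=\beta(u+pm)-G_t$ and $m_0=1+\rho m$. This line majorizes $D_t$ and touches it at $Cx$. Also,

$$m_1=\rho m,\qquad u_1=\beta u+\beta p(1-\lambda)m\in[\beta u,K].$$

By Proposition 1(ii), $T_{t+1}S(y)\le(1-\kappa)K+\kappa(u+Cmy)$. Multiply by $\beta\omega(x)$ at $y=p+\lambda x$, and use $\omega(x)\le x/(x+p)$. ∎

Both parts of Lemma 2 are proved by finding $\kappa_t\in(0,1]$ such that

$$S_t(x)=(1-\kappa_t)K+\kappa_tU_t(Cx)$$

satisfies $\Lambda S\le S$. Then $A\le S$, which gives $a(t)\ge\pi^*(t)/C$. Only $0<Cx<\pi^*(t)$ needs checking. When $\kappa_t=\kappa$ is constant, (9) shows that it suffices to verify

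$$\kappa\gamma\le(\kappa C-1)x+\frac{p[(1-\kappa)K+\kappa u_1]}{x+p}. \tag{10}$$

**Proof of Lemma 2(i).** Proposition 3 uses only (3) and the shape of $U$, so it applies. Start at $(u_0,m_0)$ and apply its first part $n-1$ times. Since $G$ is constant and the resulting intercept is nonnegative,

$$n\gamma-\tfrac12pn(n-1)\le u_1.$$

Take $C=\varphi$ and $\kappa=2/\varphi-1/\varphi^2$, so that $\kappa C-1=1/\varphi^2$. Measure $x,\gamma,u_1$ in units of $p$. Because $u_1\le K$, inequality (10) follows from

$$\kappa\gamma\le\frac{x}{\varphi^2}+\frac{u_1}{1+x}.$$

This is immediate if $\gamma\le0$. For $u\ge0$, the arithmetic–geometric mean inequality gives

$$\frac{x}{\varphi^2}+\frac{u}{1+x}\ge\frac{2\sqrt u}{\varphi}-\frac1{\varphi^2}. \tag{11}$$

If $0<\gamma\le1$, use $u_1\ge\gamma$ and multiply (11), with $u=1$, by $\gamma$. If $\gamma\ge1$, then (7) gives

$$2\sqrt{u_1}\ge\sqrt{2\gamma(\gamma+1)}\ge2+\sqrt2(\gamma-1).$$

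The right side of (11), with $u=u_1$, is then at least $\kappa+(\sqrt2/\varphi)(\gamma-1)$. This is at least $\kappa\gamma$, since $\sqrt2/\varphi>0.87>\kappa$. ∎

When $G_t$ varies, the preceding bound on $\gamma$ is unavailable. We compensate by letting $\kappa_t$ track a lower envelope of $U_t$. The following inequality contains the required calculations. All decimal constants in it are exact, and $\Gamma=1.43$.

**Proposition 4.** *Let $B\in[0,1]$, $e=0.475-B^2/3$, $\xi>0$, $m\ge0$, $u\ge(B-m)_+^2/2$ and $h=1-u-2\xi m\ge0$. Then*

$$\Xi=(1-e)\xi+\frac{e+u}{\xi}+m-g+Rh$$

*is nonnegative in each of the following cases:*

*(i) $B=1$, $g\le\Gamma$ and $R=0$;*

*(ii) $B\le g\le\Gamma$ and $R=2(g-B)/(3(1+e))$;*

*(iii) $g=B$ and $R=-2B/(3(1+e))$.*

**Proof.** The hypothesis on $u$ implies

$$u+zm\ge zB-z^2/2\qquad(z\ge0). \tag{12}$$

For $e\in[17/120,\,0.475]$, we also have

$$(1-e)\xi+\frac{e+1/2}{\xi}\ge2\sqrt{(1-e)(e+1/2)}\ge\Gamma. \tag{13}$$

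(i) Taking $z=\xi$ in (12) gives $\Xi\ge2\sqrt{e(1/2-e)}+1-\Gamma>0$, since $e=17/120$.

For the other cases, put $w=2B/3\in[0,2/3]$, so that $e=0.475-0.75w^2$. By (12), $u+wm\ge w^2$. We may replace $R$ by any $r\le R$. If $2r\xi\le1$, the resulting expression is affine and nondecreasing in $u$ and $m$. It is thus at least the smaller of its values at $(w^2,0)$ and $(0,w)$. Minimizing over $\xi$ bounds these values below by

$$\Xi_1=0.998+0.866w^2+r(1-w^2)-g,\qquad \Xi_2=2\sqrt{e(1-e-2rw)}+w+r-g,$$

provided $1-e-2rw\ge0$, as it is for both choices of $r$ below. For $\Xi_1$ we used the Cauchy–Schwarz bound

$$2\sqrt{(0.525+0.75w^2)(0.475+0.25w^2)}\ge0.998+0.866w^2.$$

We will also use $w^3\ge(3w-1)/4$.

(ii) Since $h\le1$, the expression $\Xi$ decreases in $g$, so take $g=\Gamma$. Put $r=0.64(1-w)$. Then $r\le R$, because

$$(1+e)r\le0.944-0.944w-0.16w^2\le0.953-w.$$

If $2r\xi>1$, replace $R$ by $1/(2\xi)$ and apply (13). Otherwise,

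$$\Xi_1=0.208-0.64w+0.226w^2+0.64w^3\ge0.048-0.16w+0.226w^2>0.$$

For $\Xi_2\ge0$, it suffices that

$$(0.525-1.28w+2.03w^2)(1.9-3w^2)-(0.79-0.36w)^2\ge0.$$

The left side equals

$$0.075(4-9w^2)(3w-1)^2+\left(0.0734-0.0632w+0.1274w^2-0.21w^3-0.015w^4\right).$$

On $[0,2/3]$, the first term is nonnegative and the second is at least $0.0734-0.0632w-0.02w^2>0$.

(iii) Take $r=-0.9w\le R$, and note that $g=1.5w$. Then

$$\Xi_1\ge0.773-1.725w+0.866w^2>0,$$

since this quadratic decreases on $[0,2/3]$ and is positive at $2/3$. The inequality $\Xi_2\ge0$ is equivalent to

$$(0.525+2.55w^2)(1.9-3w^2)-1.96w^2\ge0.$$

The left side is concave in $w^2$ and positive at $w^2=0$ and $w^2=4/9$. ∎

**Proof of Lemma 2(ii).** Take $C=2$.

*Case (a): $K\le6p$.* Let $\kappa=5/7$. Since $u_1\ge\gamma$, inequality (10) follows from

$$\gamma\le\tfrac35(x+p)+\tfrac25\,pK/x.$$

The right side is at least $(3p+2\sqrt{6pK})/5$. This concave function of $K$ dominates $\min\{K,K/3+p\}$ at $K=0,\ 3p/2,\ 6p$, and hence on $[0,6p]$. Proposition 2 gives $\gamma\le G_t\le\min\{K,K/3+p\}$, as required.

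*Case (b): $K>6p$.* We interpolate each period in continuous time.

*Step 1: Rescaling.* Put $\tau=\sqrt{p/K}$ and $g_t=G_t/\sqrt{pK}$. Measure beliefs in units of $\sqrt{pK}$, values in units of $K$, and slopes in units of $1/\tau$, keeping the symbols $x,u,m$. Since $\tau^2<1/6$, Proposition 2 gives

$$g_t\ge0,\qquad g_t+\tau/2\le\sqrt{2+\tau^2/4}<\Gamma,\qquad g_{t-1}\le g_t+\tau.$$

In both parts of Proposition 3, the earlier pair $(u_0,m_0)$ and the later pair $(u_1,m_1)$ are related by

$$m_1=m_0-\tau,\qquad u_1=u_0+\tau(g_t-m_1). \tag{14}$$

*Step 2: The weights.* Within period $t$, use a clock $s\in[0,\tau]$ and define

$$g(s)=\begin{cases}g_t+\tau-s,&g_t<1,\\g_t+\tau/2,&g_t\ge1.\end{cases}$$

Then $0\le g\le\Gamma$, since $1+\tau<\Gamma$. The barrier $\min\{g,1\}$ is nonincreasing within each period. It never jumps downward between periods, because $g_{t-1}\le g_t+\tau$.

Define a continuous function $B$, starting from zero at age 0, as follows. While below the barrier, it obeys $(B^2/2)'=g-B$. On reaching the barrier, it follows it until the period ends. Thus $0\le B\le\min\{g,1\}$, and $B^2$ is piecewise continuously differentiable. Set

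$$e=0.475-B^2/3,\qquad\kappa=1/(1+e).$$

Let $B_t,\kappa_t$ be the values at the start of period $t$. Except at finitely many times per period, $B$, $g$ and $R=\kappa'/\kappa$ fall under one of the three cases of Proposition 4. If $g_t\ge1$, then $R\ge0$.

*Step 3: A lower envelope.* Interpolate (14) by

$$m(s)=m_0-s,\qquad u(s)=u_0+\int_0^s(g-m).$$

This path ends at $(u_1,m_1)$. Suppose $u_0\ge(B_t-m_0)_+^2/2$ and $u_1,m_1\ge0$. We claim that at every $s$,

$$u\ge\tfrac12(B-m)_+^2,\qquad\text{or}\qquad g_t\ge1,\ \ m>1,\ \ u\ge-\tfrac1{48}. \tag{15}$$

If $g_t<1$, then $u$ is affine and hence nonnegative. If $g_t\ge1$, then $u''=1$, so $u\ge-\tau^2/8\ge-1/48$. In that case, $m(s)\le1$ implies $u'(s)\ge\tau/2$, and so

$$u(s)=u_0+su'(s)-s^2/2\ge0.$$

It remains to consider times with $m<B$. There,

$$\left(u-\tfrac12(B-m)^2\right)'=(g-B)-(B-m)B'\ge0.$$

Indeed, either $BB'=g-B\ge0$ and $B-m\le B$, or $B'\le0$ and $g\ge B$. Every interval of such times starts at $s=0$ or at a point where $m=B\le1$. The differentiated quantity is nonnegative at either starting point. This proves (15).

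At $s=\tau$, the first alternative holds because $u_1\ge0$. Starting from $B_0=0$, Proposition 3(i) and induction now give

$$u\ge\tfrac12(B_t-m)_+^2\qquad\text{for all }(u,m)\in\mathcal L_t.$$

Hence (15) also applies to the pairs in Proposition 3(ii).

*Step 4: Verification.* Fix $x$, take those pairs, and put $\xi=x+s$ and $h=1-u-2\xi m$. Then $h(0)>0$, and $h$ is a polynomial in $s$. Let $\tilde e=e$ where $h\ge0$, and $\tilde e=0.475$ where $h<0$. Put $\tilde\kappa=1/(1+\tilde e)\le\kappa$ and

$$N(s)=s+\frac{1-\tilde\kappa h}{\xi}.$$

This function is continuous, since the definition of $\tilde\kappa$ switches only where $h=0$.

In the rescaled units, $S_t(x)=xN(0)$. Decreasing $\kappa_{t+1}$ can only increase $S_{t+1}$. Therefore (9), applied with $\tilde\kappa(\tau)\le\kappa_{t+1}$, gives $(\Lambda S)_t(x)\le xN(\tau)$. It remains to show that $N$ is nonincreasing.

Differentiation gives $\xi N'=-\tilde\kappa\,\Xi$, where $\Xi$ is the expression in Proposition 4 with $\tilde e$ in place of $e$ and $R=\tilde\kappa'/\tilde\kappa$. There are three possibilities.

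- If the second alternative in (15) holds, then $Rh\ge0$ and $\Xi\ge2\sqrt{(1-\tilde e)(\tilde e-1/48)}+1-\Gamma>0$.
- If the first holds and $h<0$, then $R=0$ and $u+\xi m\ge1/2$, so (13) gives $\Xi\ge0$.
- If the first holds and $h\ge0$, Proposition 4 gives $\Xi\ge0$.

Thus $N(\tau)\le N(0)$, and $\Lambda S\le S$. ∎

In the remaining proofs, the case $p=0$ is immediate. There $b_t=0$, so a less informative sensor has a larger $W$ and a smaller threshold, by Proposition 1(i) and value iteration. We therefore assume $p>0$. We may also assume that the earlier age $t$ is a retention age, since otherwise the thresholds are nonincreasing from $t$ onward.

**Proof of Theorem 2.** If $\lambda\ge0$, Lemmas 1 and 2(ii) give

$$\pi^*(t')\le2a(t')\le2a(t)\le2\pi^*(t).$$

If $\lambda<0$, then (3)–(4) give $D_t(x)\le x$, so $\pi^*(t)\ge K$. Put $F=T_{t'+1}U_{t'+1}$. This function is concave and nondecreasing, with values in $[0,K]$. Since $\lambda\ge-p$,

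$$F(p+\lambda x)\ge F((1-x)p)\ge F(p)-Kx.$$

As $D_{t'}(0)\ge0$, it follows that $D_{t'}(x)\ge x-Kx$. Evaluating at $x=\pi^*(t')<1$ gives $\pi^*(t')\le2K\le2\pi^*(t)$.

Example 3 gives the lower bound. ∎

**Proof of Theorem 3.** The functions $W_t$ are uniformly bounded and nondecreasing in $t$. By concavity, monotonicity in $x$ and (8), they share a Lipschitz constant. They therefore converge uniformly. So do $D_t$ and $U_t$, and $G_t$ converges as well. Since each $D_t$ has slope at least one,

$$|\pi^*(t)-\pi^*(t')|\le\|D_t-D_{t'}\|_\infty.$$

Hence $\pi^*(\infty)$ exists and is the first point at which $U=\lim U_t$ reaches $K$.

Let $Q$ be a limit point of the matrices $Q(t)$. Transitivity and compactness give $Q(t)\succeq Q$ for every $t$. Passing to the limit along a subsequence in (3) shows that $U$ satisfies the hypothesis of Lemma 2(i). With Lemma 1,

$$\pi^*(\infty)\le\varphi\,a_Q\le\varphi\,a(t)\le\varphi\,\pi^*(t).$$

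Example 1 proves sharpness. ∎

**Proof of Theorem 4.** Lemmas 2(i) and 1 give

$$\pi^*_{Q'}\le\varphi\,a_{Q'}\le\varphi\,a_Q\le\varphi\,\pi^*_Q.$$

Example 1 proves sharpness. ∎
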